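# Minimal Observer Design for Landmark-Inertial SLAM with Intermittent Landmarks: A Co-visibility Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every landmark is measured at all times, Landmark-Inertial SLAM (LI-SLAM) admits a minimal observer, with constant gains and no evolving auxiliary state. This paper asks when that remains true if landmarks pass out of view. We fix the family of landmark sets that the camera may see and require exponential convergence on every periodic schedule that runs through the family, with no prescribed bounds on the durations. For noise-free and bias-free measurements, this is possible if and only if the view is never empty and the co-visibility graph is connected. In that case we give an almost-globally convergent minimal observer of linear complexity. Otherwise, every finite-dimensional continuously differentiable observer without jumps that has a rest state fails to converge exponentially near that state on some periodic schedule, although all these schedules are uniformly observable.

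## 1 Introduction

In Simultaneous Localisation and Mapping (SLAM), a robot builds a map of landmarks while tracking its own pose within that map. In the landmark-inertial variant, the data are the readings of an Inertial Measurement Unit (IMU) and the body-frame positions of the landmarks. A real camera sees only part of the map at any moment, so it matters whether a convergence guarantee survives changes in the visible set.

Kalman-type designs handle time-varying measurements through uniform observability. Lourenço et al. [2] obtained a globally stable filter in the body frame, and Johansen and Brekke [3] obtained one using an external attitude reference. Boughellaba et al. [4] cascaded a Riccati observer with an attitude observer and proved almost-global stability. Abi et al. [5] reduced the Riccati equation to a six-dimensional state by using measurement derivatives and dropping the map. The designs that keep the map propagate a matrix with quadratically many entries in the number of landmarks.

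Geometric observers with constant gains, such as that of Mahony and Hamel [6], avoid this cost. For LI-SLAM, Boughellaba, Berkane and Tayebi [7] proved almost-global stability using an additional gravity state. Saha, van Goor, Franchi and Banavar [1] used the synchronous architecture of [8] and made its auxiliary state constant. Their observer is *minimal*: its only evolving state is the estimate itself. Both [1] and [7] measure all landmarks at all times. The later work [9] treats intermittent GNSS by letting the auxiliary state evolve again, and leaves intermittent landmarks open.

In this paper, we ask whether the auxiliary state *has* to evolve when landmarks leave the view. Call two landmarks co-visible if they can be seen at the same instant. For exact measurements, we prove the following.

- A new minimal observer, with arbitrary positive gains, converges almost globally on a schedule of non-empty views exactly when the pairs seen together for an infinite total time form a connected graph (Theorem 1). No dwell time is needed.
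- Suppose the view can be empty, or the co-visibility graph is disconnected. Then no finite-dimensional $C^1$ observer without jumps is locally exponentially convergent at a *rest state* on all periodic schedules (Theorem 2). A rest state is a correct estimate of a stationary robot at which the observer stays still whatever the view. Extra states, such as gravity estimates or linear filters, therefore do not help.
- If the observer of [1] simply ignores hidden landmarks, then for at least two landmarks and every admissible choice of gains it is unstable on some periodic schedule. This schedule has no empty view and shows the whole map once per period (Theorem 3).

Updating a map only from differences of simultaneous measurements is the idea behind relative-map filters and D-SLAM [10, 11]. Our design combines it with the constant auxiliary state of [1] and a consensus theorem [12]. The main new argument is the impossibility proof, which is a maximum principle for switched linear systems. It is related in spirit to the classical integral constraints that force overshoot in loops with repeated integrators [15]. It complements positive results in which the gains may depend on the excitation window [13] or are chosen cycle by cycle [14].

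Section 2 collects notation and tools, and Section 3 states the problem. Section 4 presents the observer and its convergence proof. Section 5 proves necessity, and Section 6 works out an example in closed form.

## 2 Preliminaries

For $\Omega\in\mathbb R^3$, the matrix $\Omega^\times$ is defined by $\Omega^\times v=\Omega\times v$. The Euclidean (Frobenius) norm is $|\cdot|$, the unit sphere is $\mathbb S^2$, and $\mathbf e_3=(0\ 0\ 1)^\top$. Differential equations with measurable coefficients hold almost everywhere.

Given finitely many operators $A_S$ on a finite-dimensional real vector space, $\mathcal P$ denotes the semigroup of all finite products of the operators $e^{tA_S}$ with $t\ge0$. A subspace is *invariant* if every $A_S$ preserves it, or equivalently if $\mathcal P$ does. We use two published results.

**Fact 1** ([12, Theorem 1], symmetric case). Let $\dot s_i=\sum_j\ell_{ij}(t)(s_j-s_i)$ with bounded measurable weights $\ell_{ij}=\ell_{ji}\ge0$. Then every $s_i$ converges, and $s_i$ and $s_j$ have the same limit whenever $\int_0^\infty\ell_{ij}\,dt=\infty$.

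**Fact 2** (Krener's theorem [16, Theorem 8.1], for right-invariant vector fields). Let $\mathbf G$ be the connected Lie group of operators whose Lie algebra is generated by the $A_S$. Then the interior of $\mathcal P$ in $\mathbf G$ is dense in $\mathcal P$.

The next lemma is a classical trace argument (see [17] for the technique). We include a proof over the reals.

**Lemma 1.** *If there is no non-trivial invariant subspace and every element of $\mathcal P$ has spectral radius at most one, then $\mathcal P$ is bounded.*

*Proof.* Let $\mathfrak A$ be the algebra spanned by $\mathcal P$, and let
$$J=\{B\in\mathfrak A\mid \operatorname{tr}(BM)=0\text{ for all }M\in\mathfrak A\}.$$
This is an ideal. Its elements are nilpotent, since all their powers have trace zero. If $Ju\ne\{0\}$ for some vector $u$, then the invariant subspace $Ju$ is the whole space. Then $Bu=u$ for some $B\in J$, which contradicts nilpotency. Hence $J=\{0\}$.

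Choose a basis $M_1,\dots,M_r\in\mathcal P$ of $\mathfrak A$. The linear map $B\mapsto(\operatorname{tr}BM_k)_k$ is injective on $\mathfrak A$. On $\mathcal P$, each of its components is bounded by the dimension of the space. ∎

## 3 Problem Description

### 3.1 LI-SLAM Dynamics and Measurements

We use the model of [1]. The state $X=(R,v,x,p_1,\dots,p_n)$ consists of the attitude $R\in\mathbf{SO}(3)$, velocity and position of the robot, and the positions of $n$ static landmarks. It satisfies
$$\dot R=R\Omega^\times,\qquad \dot v=Ra+g\mathbf e_3,\qquad \dot x=v,\qquad \dot p_i=0, \tag{1}$$
where $g>0$ and the IMU signals $\Omega,a$ are measurable and locally bounded. A visible landmark provides the measurement $y_i=R^\top(p_i-x)$.

### 3.2 LI-SLAM Invariance

Translating the inertial frame, or rotating it about $\mathbf e_3$, changes none of the data. What can be estimated is the projection to the base space of [1],
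$$q=\pi(X)=(\eta,\nu,y_1,\dots,y_n)\in\mathbb S^2\times(\mathbb R^3)^{n+1},\qquad \eta=R^\top\mathbf e_3,\quad \nu=R^\top v.$$
Its dynamics are
$$\dot\eta=-\Omega^\times\eta,\qquad \dot\nu=-\Omega^\times\nu+a+g\eta,\qquad \dot y_i=-\Omega^\times y_i-\nu. \tag{2}$$

### 3.3 Visibility

A *view* is a set $S\subseteq\{1,\dots,n\}$, and a *schedule* is a measurable map $t\mapsto S(t)$. At time $t$ the observer receives $S(t)$ and $y_S=(y_i)_{i\in S(t)}$. We write $\sigma_i(t)=1$ if $i\in S(t)$, and $\sigma_i(t)=0$ otherwise.

Let $\mathcal F$ be a family of views whose union is $\{1,\dots,n\}$. Its *co-visibility graph* joins $i$ and $j$ if some view in $\mathcal F$ contains both. A *tour* of $\mathcal F$ is a periodic, piecewise constant, right-continuous schedule with values in $\mathcal F$ that shows every view in $\mathcal F$ for a positive time in each period.

Every tour is uniformly observable. Indeed, the difference $\delta q$ of two solutions of (2) with the same inputs satisfies
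$$\tfrac{d}{dt}(R\,\delta\eta)=0,\qquad \tfrac{d}{dt}(R\,\delta\nu)=gR\,\delta\eta,\qquad \tfrac{d}{dt}(R\,\delta y_i)=-R\,\delta\nu .$$
Each $R\,\delta y_i$ is a polynomial in $t$, so $\delta q=0$ if each of them vanishes on an interval. Uniformity follows from periodicity.

### 3.4 Observers with a Rest State

An *observer* is a system
$$\dot w=F_S(w,\Omega,a,y_S),\qquad \hat q=H_S(w,\Omega,a,y_S),\qquad S=S(t), \tag{3}$$
where $w$ lies in a finite-dimensional manifold and the maps $F_S,H_S$ are $C^1$.

A stationary robot has state $q^*=(\eta^*,0,y_i^*)$ and inputs $\Omega=0$, $a=-g\eta^*$. We call $(q^*,w^*)$ a *rest state* if, at these values, $F_S=0$ and $H_S=q^*$ for every $S\in\mathcal F$. Any copy of (1) with correction terms that vanish with the innovations has rest states. This remains true after adding gravity or bias estimates, or filters driven by the innovations. The covariance of a Kalman filter with process noise, by contrast, keeps responding to changes of view.

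The observer is *locally exponentially convergent* at a rest state, on a given schedule, if there are $K,\lambda>0$ and a coordinate neighbourhood of the rest state in which
$$|\hat q(t)-q(t)|\le Ke^{-\lambda t}\,\big|(q(0),w(0))-(q^*,w^*)\big|. \tag{4}$$
Here the inputs are held at their stationary values, and (4) is required only while the solution stays in the neighbourhood. The constants may depend on the schedule, and $w$ itself need not converge.

## 4 Observer Design

### 4.1 Synchronous Observer Architecture

We use the architecture of [1, 8] with a constant auxiliary state, described by two vectors $v_Z,x_Z\in\mathbb R^3$. In components, the estimate $\hat X$ satisfies
$$\begin{aligned}
\dot{\hat R}&=\hat R\Omega^\times+\Omega_\Delta^\times\hat R, &
\dot{\hat v}&=\hat Ra+g\mathbf e_3+W_v+\Omega_\Delta^\times(\hat v-v_Z),\\
\dot{\hat p}_i&=W_i+\Omega_\Delta^\times\hat p_i, &
\dot{\hat x}&=\hat v+W_x+\Omega_\Delta^\times(\hat x-x_Z),
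\end{aligned} \tag{5}$$
where $\Omega_\Delta,W_v,W_x,W_i$ are correction terms. The base space estimate is $\hat q=\pi(\hat X)$.

The components of the synchronous error are
$$E=R\hat R^\top,\quad \tilde v=v-v_Z-E(\hat v-v_Z),\quad \tilde x=x-x_Z-E(\hat x-x_Z),\quad \tilde p_i=p_i-E\hat p_i.$$
We call $\xi=E\mathbf e_3\in\mathbb S^2$ the *tilt error*. Differentiation gives
$$\dot E=-E\Omega_\Delta^\times,\quad \dot{\tilde v}=g(\mathbf e_3-\xi)-EW_v,\quad \dot{\tilde x}=\tilde v+(I-E)v_Z-EW_x,\quad \dot{\tilde p}_i=-EW_i. \tag{6}$$

### 4.2 Observer Design

For a non-empty view $S$, define the innovations and their mean by
$$r_i=\hat R(y_i-\hat y_i),\qquad \bar r=\frac1{|S|}\sum_{i\in S}r_i.$$
The robot is corrected using the mean alone, and the map using only the deviations from the mean.

**Theorem 1.** *Let the schedule have no empty view. Choose any $k_R,k_v,k_x,k_p>0$, put $c=g/k_v$, and use in (5)*
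$$\begin{gathered}
x_Z=c\,\mathbf e_3,\qquad v_Z=k_xc\,\mathbf e_3,\qquad \Omega_\Delta=k_R\,\mathbf e_3\times\bar r,\\
W_v=-k_v\bar r,\qquad W_x=-k_x\bar r,\qquad W_i=k_p\sigma_i(r_i-\bar r).
\end{gathered} \tag{7}$$
*Let $\mathcal G_\infty$ be the graph joining $i$ and $j$ when $\int_0^\infty\sigma_i\sigma_j\,dt=\infty$. Then, for every motion of the robot:*

1. *Solutions exist for all time, $\hat q-q$ is bounded, and zero error is stable uniformly over schedules.*
2. *If $\mathcal G_\infty$ is connected, then for each initial value of $(\tilde v,\tilde x,\tilde p_i)$ one has $\hat q-q\to0$ for all initial tilt errors except exactly one. In particular, zero error is almost-globally asymptotically stable.*
3. *If $\mathcal G_\infty$ is disconnected, then $\hat q-q\not\to0$ for almost every initial estimate.*
4. *Suppose there are $T,\mu>0$ such that, in every interval of length $T$, the pairs seen together for a total time of at least $\mu$ form a connected graph. Then zero error is locally exponentially stable. Outside the exceptional set of item 2, $\hat q-q\to0$ exponentially and the synchronous error tends to a constant yaw and translation.*

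The observer is minimal, and evaluating its right-hand side takes $O(n)$ operations.

*Proof.* **Proof of item 1):** The definitions give
$$\begin{gathered}
R(\eta-\hat\eta)=\mathbf e_3-\xi,\qquad R(\nu-\hat\nu)=\tilde v+k_xc(\mathbf e_3-\xi),\\
R(y_i-\hat y_i)=Er_i=\tilde p_i-\tilde x-c(\mathbf e_3-\xi).
\end{gathered} \tag{8}$$
Let $\bar p$ be the mean of the $\tilde p_i$ over $i\in S(t)$, and substitute (7) and (8) into (6). The multiples of $\mathbf e_3-\xi$ cancel in every view, leaving
$$\dot{\tilde p}_i=k_p\sigma_i(\bar p-\tilde p_i),\qquad \dot{\tilde x}=\tilde v+k_x(\bar p-\tilde x),\qquad \dot{\tilde v}=k_v(\bar p-\tilde x). \tag{9}$$
Put $\kappa=k_Rc$, $\delta=k_R(\tilde x-\bar p)$ and $u=\kappa\mathbf e_3+\delta$. Then $E\Omega_\Delta=k_R\,\xi\times E\bar r=-\xi\times u$, so
$$\dot E=(\xi\times u)^\times E,\qquad \dot\xi=u-(\xi^\top u)\xi. \tag{10}$$
System (9) is linear and independent of $E$, and $E$ lies in a compact group. Solutions therefore exist for all time.

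The mean $p_0=\frac1n\sum_i\tilde p_i$ is constant. The function $\mathcal L=\sum_i|\tilde p_i-p_0|^2$ satisfies
$$\dot{\mathcal L}=-2k_p\sum_{i\in S}|\tilde p_i-\bar p|^2\le0. \tag{11}$$
The pair $(\tilde x-p_0,\tilde v)$ obeys a time-invariant linear system with Hurwitz polynomial $s^2+k_xs+k_v$. Its input $\bar p-p_0$ has norm at most $\sqrt{\mathcal L}$. Hence
$$\varepsilon=(\tilde v,\ \tilde x-p_0,\ \tilde p_1-p_0,\dots,\tilde p_n-p_0)$$
satisfies $|\varepsilon(t)|\le K|\varepsilon(0)|$ with $K$ independent of the schedule. It tends to zero if $\mathcal L$ does, and exponentially if $\mathcal L$ does so exponentially. Also $|\delta|\le2k_R|\varepsilon|$. By (8), $|\hat q-q|$ is bounded above and below by constant multiples of $|\varepsilon|+|\xi-\mathbf e_3|$, which proves boundedness.

Let $h=\mathbf e_3^\top\xi$. Equation (10) gives
$$\dot h\ge\kappa(1-h^2)-|\delta|\sqrt{1-h^2}. \tag{12}$$
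Since $|\xi-\mathbf e_3|^2=2(1-h)\ge1-h^2$, it follows that, while $h\ge0$,
$$\tfrac{d}{dt}|\xi-\mathbf e_3|^2\le-\kappa|\xi-\mathbf e_3|^2+2|\delta|\,|\xi-\mathbf e_3|\le-\tfrac\kappa2|\xi-\mathbf e_3|^2+\tfrac2\kappa|\delta|^2. \tag{13}$$
Thus small initial errors keep $h$ positive and remain small.

**Proof of item 2):** Each coordinate of the first equation in (9) has the form in Fact 1, with $\ell_{ij}=k_p\sigma_i\sigma_j/|S|$. Hence every $\tilde p_i$ tends to $p_0$, so $\varepsilon\to0$ and $u\to\kappa\mathbf e_3$. Fixing the initial value of $(\tilde v,\tilde x,\tilde p_i)$ fixes the function $u$.

By (12), for each $b\in(0,1)$ there is a time $t_b$ after which $\dot h$ exceeds a positive constant whenever $|h|\le b$. Consequently every solution $\xi$ tends to $\mathbf e_3$ or to $-\mathbf e_3$.

For $t\ge t_{1/2}$, the sets $\{\xi(0)\mid h(t)\le0\}$ are compact and decrease with $t$. They are non-empty because the flow is a homeomorphism of the sphere. Any point in their intersection gives a solution tending to $-\mathbf e_3$.

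For uniqueness, two solutions of (10) satisfy an identity familiar from the Kuramoto model on the sphere [18]:
$$\tfrac{d}{dt}|\xi-\xi'|^2=-2\tfrac{d}{dt}(\xi^\top\xi')=-u^\top(\xi+\xi')\,|\xi-\xi'|^2.$$
If two distinct solutions tended to $-\mathbf e_3$, the coefficient would tend to $2\kappa>0$ and their distance would be unbounded. So exactly one initial tilt is exceptional.

Finally, $\hat X\mapsto(E,\tilde v,\tilde x,\tilde p_i)$ is a diffeomorphism and $E\mapsto E\mathbf e_3$ is a submersion. The exceptional initial estimates form a Borel set, which has measure zero by Fubini's theorem.

**Proof of item 3):** Let $I_1$ be a component of $\mathcal G_\infty$, of size $m<n$. Choose $t_0$ with
$$\int_{t_0}^\infty\sum_{i\in I_1,\ j\notin I_1}\ell_{ij}\,dt<\tfrac12 .$$
Consider the solution on $[0,\infty)$ of the scalar equation in Fact 1 that equals the indicator of $I_1$ at time $t_0$. It stays in $[0,1]^n$ afterwards, so $\sum_{i\in I_1}s_i$ changes by less than $1/2$. Consensus would require a change of $m(n-m)/n\ge1/2$.

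The initial map errors for which all $\tilde p_i-\tilde p_j$ tend to zero therefore form a proper linear subspace. By (8), convergence fails outside this subspace.

**Proof of item 4):** We use the standard persistence of excitation estimate [19]. Write $\tilde P=(\tilde p_1\cdots\tilde p_n)$. Then $\dot{\tilde P}=-k_p\tilde PL_S$, where $L_S$ is the orthogonal projector onto the zero-sum vectors supported in $S$. Let
$$D=\int_t^{t+T}|\tilde P(s)L_{S(s)}|^2ds.$$
By the Cauchy–Schwarz inequality, $|\tilde P(s)-\tilde P(t)|\le k_p\sqrt{TD}$ on this interval. Therefore
$$\int_t^{t+T}|\tilde P(t)L_{S(s)}|^2ds\le(1+k_pT)^2D.$$
If $i,j\in S$, then $|\tilde PL_S|^2\ge\frac12|\tilde p_i-\tilde p_j|^2$. So on each edge of a connected graph,
$$|\tilde p_i(t)-\tilde p_j(t)|^2\le2(1+k_pT)^2D/\mu .$$
Summing differences along paths gives $\mathcal L(t)\le2n^3(1+k_pT)^2D/\mu$. By (11),
$$\mathcal L(t+T)=\mathcal L(t)-2k_pD\le\Big(1-\frac{k_p\mu}{n^3(1+k_pT)^2}\Big)\mathcal L(t).$$

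Hence $\varepsilon=0$ is globally exponentially stable. Inequality (13) then gives local exponential stability, and exponential convergence of every solution with $\xi\to\mathbf e_3$. For such a solution, $\xi\times u$ decays exponentially. By (10), $E$ converges to a rotation fixing $\mathbf e_3$, while $\tilde v\to0$ and $\tilde x,\tilde p_i\to p_0$. ∎

## 5 Necessity of Co-visibility

The observer (7) never uses the IMU to relate two landmarks seen at different times, although Section 3.3 shows that the data contain this information. The next theorem shows that an observer with a rest state cannot exploit it on all tours.

**Theorem 2.** *Let $\mathcal F$ be a family of views whose union is $\{1,\dots,n\}$. The following are equivalent.*

1. *$\emptyset\notin\mathcal F$, and the co-visibility graph of $\mathcal F$ is connected.*
2. *Some observer (3), of any finite dimension, has a rest state at which it is locally exponentially convergent on every tour of $\mathcal F$.*

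*When these hold, the minimal observer (5), (7) is almost-globally asymptotically and locally exponentially stable on every tour, for every motion.*

The proof rests on the following maximum principle. In the application, $b_2$ is a tilt, $b_1$ is a velocity, and $f_1,f_2$ are displacements of two groups of landmarks.

**Lemma 2.** *Let $\mathcal F=\mathcal F_1\cup\mathcal F_2$ be a finite index set with $\mathcal F_1,\mathcal F_2$ non-empty. Suppose that operators $A_S$ and vectors $b_1,b_2,f_1,f_2$, not all zero, satisfy*
$$A_Sb_2=b_1,\quad A_Sb_1=f_2-f_1\quad(S\in\mathcal F),\qquad A_Sf_j=0\quad(S\in\mathcal F_j). \tag{14}$$
*If every element of $\mathcal P$ has spectral radius at most one, then every element of $\mathcal P$ has the eigenvalue one, and $\sum_SA_S$ is singular.*

*Proof.* Let $\mathcal W$ be the smallest invariant subspace containing the four vectors, and let $\mathcal W_0$ be a maximal proper invariant subspace of $\mathcal W$. We work in $\mathcal W/\mathcal W_0$. There (14) still holds, the four vectors are not all zero, and there is no non-trivial invariant subspace. Eigenvalues on this quotient are eigenvalues of the original operators. It therefore suffices to find a non-zero vector, or a non-zero linear functional, on the quotient that is annihilated by every $A_S$.

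If $f_1=f_2=0$, take $b_1$ when it is non-zero and $b_2$ otherwise. Assume from now on that $f_1,f_2$ are not both zero.

By Lemma 1, $\|z\|=\sup_{M\in\mathcal P}|Mz|$ is a norm, and no element of $\mathcal P$ increases it. Let $\mathcal B$ be the dual unit ball, so that $\phi M\in\mathcal B$ for $\phi\in\mathcal B$ and $M\in\mathcal P$. Put $m=\max(\|f_1\|,\|f_2\|)>0$ and
$$\mathcal B_0=\{\phi\in\mathcal B\mid \phi f_1=\phi f_2=m,\ \ \phi b_1=0\}.$$

*The set $\mathcal B_0$ is non-empty.* Exchanging $(f_1,\mathcal F_1)$ with $(f_2,\mathcal F_2)$ and negating $b_1,b_2$ preserves (14), so assume $\|f_1\|=m$. Choose $\psi\in\mathcal B$ with $\psi f_1=m$, and choose $S\in\mathcal F_1$. Let $\phi\in\mathcal B$ be a limit point of
$$\frac1T\int_0^T\psi e^{tA_S}dt\qquad(T\to\infty).$$
Then $\phi f_1=m$ because $A_Sf_1=0$, and $\phi A_S=0$ because $\psi(e^{TA_S}-I)/T\to0$. By (14), $\phi b_1=0$ and $\phi f_2=\phi f_1$.

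*The set $\mathcal B_0$ is invariant under $\mathcal P$.* Let $\phi\in\mathcal B_0$ and $S\in\mathcal F$. The function $\beta(t)=\phi e^{tA_S}b_2$ is bounded on $[0,\infty)$, and
$$\dot\beta=\phi e^{tA_S}b_1,\qquad \dot\beta(0)=0,\qquad \ddot\beta=\phi e^{tA_S}f_2-\phi e^{tA_S}f_1.$$
If $S\in\mathcal F_j$, then $\phi e^{tA_S}f_j$ is identically $m$, while the other term is at most $m$. Hence $\beta$ is concave or convex. A bounded concave or convex function on $[0,\infty)$ with zero initial slope is constant. So $\dot\beta=\ddot\beta=0$, which says that $\phi e^{tA_S}\in\mathcal B_0$.

Now fix $\phi\in\mathcal B_0$. By invariance, $\phi e^{tA_S}Mf_1=m$ for all $t\ge0$ and $M\in\mathcal P$. Differentiating at $t=0$ gives $\phi A_SMf_1=0$. The vectors $Mf_1$ span a non-zero invariant subspace, and hence the whole space. Thus $\phi A_S=0$ for every $S$, and $\phi\neq0$. ∎

*Proof of Theorem 2.* **Item 1) implies item 2):** Every tour satisfies the hypothesis of Theorem 1, item 4, with $T$ equal to its period. This gives the final assertion of the theorem. For a stationary robot, $\hat X=X$ is a rest state, and (4) follows from local exponential stability.

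**Item 2) implies item 1):** Suppose that item 2 holds and item 1 fails. Partition the landmarks into $I_1$ and $I_2$ as follows. If $\emptyset\in\mathcal F$, take $I_2=\emptyset$. Otherwise let $I_1$ be a component of the co-visibility graph. In both cases the families $\mathcal F_j=\{S\in\mathcal F\mid S\subseteq I_j\}$ are non-empty and cover $\mathcal F$.

*Linearisation.* Linearise (2) and (3) together at the rest state, with the inputs fixed. In view $S$ this gives
$$\delta\dot\eta=0,\qquad \delta\dot\nu=g\,\delta\eta,\qquad \delta\dot y_i=-\delta\nu,\qquad \delta\dot w=D_S\,\delta w+B_S\,\delta y_S,$$
for some matrices $D_S,B_S$. Let $A_S$ be the operator of this joint system. Choose a non-zero $\theta\perp\eta^*$ and define four vectors, with all unlisted components zero:
$$\begin{aligned}
b_2&:\ \delta\eta=-\theta/g, & f_1&:\ \delta y_i=-\theta\ \ (i\in I_2),\\
b_1&:\ \delta\nu=-\theta, & f_2&:\ \delta y_i=\theta\ \ (i\in I_1).
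\end{aligned}$$
The vectors $b_1,b_2$ change no measurement, and $f_j$ moves only landmarks that are hidden in the views of $\mathcal F_j$. Hence (14) holds, whatever $D_S$ and $B_S$ are.

Fix $S_0\in\mathcal F$, and let $C$ be the differential of $H_{S_0}-q$ at the rest state. Then $Cb_2\ne0$, because $b_2$ changes $q$ but no argument of $H_{S_0}$. Let $M$ be the one-period transition matrix of a tour that starts with $S_0$. Differentiating (4) with respect to the initial state, after $k$ periods, shows that
$$CM^k\to0\qquad(k\to\infty). \tag{15}$$

Pass to the quotient by the invariant subspace $\{z\mid CMz=0\text{ for all }M\in\mathcal P\}$, keeping the same notation. Relations (14) and (15) persist, and $b_2$ remains non-zero.

*From the output to the state.* Let $\mathbf G$ be the group in Fact 2. For $\tau>0$, let $Q_\tau$ be the product of the $e^{\tau A_S}$ over all $S\in\mathcal F$, with the factor for $S_0$ on the right. The set
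$$\mathcal O_\tau=(\operatorname{int}\mathcal P)\,Q_\tau\subseteq\mathcal P$$
is non-empty and open in $\mathbf G$. Each of its elements is the one-period transition matrix of a tour starting with $S_0$.

Let $M\in\mathcal O_\tau$. For all $G\in\mathbf G$ near the identity, $GMG^{-1}\in\mathcal O_\tau$, so (15) gives $CGM^k\to0$.

The rows of these matrices $CG$ span the dual space. To see this, suppose they all annihilate $z$. Then $Ce^{t_1A_{S_1}}\cdots e^{t_rA_{S_r}}z=0$ for small $t_1,\dots,t_r$, and hence for all values by analyticity. So $z=0$ in the quotient. We conclude that $M^k\to0$ for every $M\in\mathcal O_\tau$.

*Contradiction.* By Fact 2 and $Q_\tau\to I$, the union of the sets $\mathcal O_\tau$ is dense in $\mathcal P$. By continuity, every element of $\mathcal P$ has spectral radius at most one. Lemma 2 then shows that every $M\in\mathcal O_\tau$ has the eigenvalue one, contradicting $M^k\to0$. ∎

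The failing tour depends on the observer, and its durations are unrestricted. Theorem 2 makes no claim when bounds on the durations are known at design time. It does not cover observers with jumps or measurement derivatives, and it does not exclude convergence slower than exponential.

Lemma 2 also shows that the design of [1] must be changed even when the co-visibility graph is complete. Setting its hidden innovations to zero gives the *masked* observer, which is (5) with
$$\begin{gathered}
x_Z=\tfrac{g}{nk_v}\mathbf e_3,\qquad v_Z=\alpha x_Z,\qquad \Omega_\Delta=k_R\,\mathbf e_3\times\sum_{i\in S}r_i,\\
W_v=-k_v\sum_{i\in S}r_i,\qquad W_x=-k_x\sum_{i\in S}r_i,\qquad W_i=k_p\sigma_ir_i,
\end{gathered} \tag{16}$$
where $\alpha=k_p+nk_x$. The gains allowed in [1] are those with $k_R,k_v,k_p,\alpha>0$.

**Theorem 3.** *For every $n\ge2$ and every such choice of gains, there is a periodic schedule with the following properties.*

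1. *No view is empty, and all landmarks are visible together during part of each period.*
2. *For every motion, the linearised base space error of the masked observer has a Floquet multiplier of modulus greater than one. Zero error is therefore unstable.*

*Proof.* Put $z_i=R(y_i-\hat y_i)$, $\tilde\nu=R(\nu-\hat\nu)$ and $\gamma=g(\mathbf e_3-\xi)$. Write $z_S=\sum_{i\in S}z_i$, $\rho=k_Rg/(nk_v)$ and $\Pi_\xi=I-\xi\xi^\top$. Since $E(\Omega_\Delta\times\mathbf e_3)=k_R\Pi_\xi z_S$, equations (1), (5) and (16) give
$$\begin{aligned}
\dot z_i&=-\tilde\nu-k_p\sigma_iz_i-(k_xI+\rho\Pi_\xi)z_S,\\
\dot{\tilde\nu}&=\gamma+(k_vI+\alpha\rho\Pi_\xi)z_S,\\
\dot\gamma&=k_Rg\,\Pi_\xi z_S.
\end{aligned} \tag{17}$$
These equations do not involve the motion. Their linearisation splits by coordinate, and each horizontal coordinate obeys the scalar version of (17) with $\Pi_\xi$ replaced by $1$. Call its matrix $A_S$.

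Partition the landmarks into non-empty sets $I_1,I_2$, and let $\mathcal F_j=\{I_j\}$. Relation (14) holds for the vectors
$$b_2:\ \gamma=-1,\qquad b_1:\ \tilde\nu=-1,\qquad f_1:\ z_i=-1\ (i\in I_2),\qquad f_2:\ z_i=1\ (i\in I_1).$$

The matrix $A_{I_1}+A_{I_2}$ is non-singular. On its kernel, the $\gamma$ row gives $\sum_iz_i=0$. The $z_i$ rows then give $k_pz_i=-2\tilde\nu$, so $\tilde\nu=0$ and all $z_i=0$. The remaining row gives $\gamma=0$.

By Lemma 2, some product of the matrices $e^{tA_{I_1}}$ and $e^{tA_{I_2}}$ has spectral radius greater than one. By continuity, this persists after appending the full view for a short time. Repeat the resulting sequence of views periodically. The period map of (17) is smooth, so the unstable multiplier makes zero error unstable. ∎

On this same schedule, the observer (7) converges almost globally by Theorem 1.

## 6 Example

The instability can be computed without numerical simulation. Take the masked observer with $n=2$, $k_p=k_v=1$, $k_x=3/2$ and $k_R=1/g$. Let landmark $i$ be visible and landmark $j$ hidden. A horizontal coordinate of the linearised error satisfies
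$$\dot z_i=-\tilde\nu-3z_i,\qquad \dot z_j=-\tilde\nu-2z_i,\qquad \dot{\tilde\nu}=\gamma+3z_i,\qquad \dot\gamma=z_i.$$
The subsystem $(z_i,\tilde\nu,\gamma)$ has characteristic polynomial $(s+1)^3$. For the map error $d=z_2-z_1$, view $\{1\}$ conserves $d-\gamma$ and view $\{2\}$ conserves $d+\gamma$.

Start from $z_2=1$, with all other components zero, and show landmark 2 for a time $\tau$. The Laplace transform of $\gamma$ is $s/(s+1)^3$, so
$$\gamma(\tau)=(\tau-\tau^2/2)e^{-\tau},\qquad d(\tau)=1-\gamma(\tau).$$
Now show landmark 1 for a time $T$. As $T\to\infty$, its transition matrix tends to a projection onto the $z_2$ axis, and $z_2\to1-2\gamma(\tau)$. The dominant Floquet multiplier therefore tends to
$$1+\tau(\tau-2)e^{-\tau}.$$
This exceeds one for every $\tau>2$. For $\tau=3$ and large $T$, the linearised map error grows by about 15% in each period, with perfect measurements.

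The vertical coordinate shows that the unknown tilt is essential to this obstruction. It has no tilt component and satisfies
$$\dot z_i=-\tilde\nu-\tfrac52z_i,\qquad \dot z_j=-\tilde\nu-\tfrac32z_i,\qquad \dot{\tilde\nu}=z_i.$$
Let $(\phi_1,\phi_2,\beta)$ solve the transposed system, and put $\zeta=\beta-2(\phi_1+\phi_2)$. Then
$$\dot\phi_j=0,\quad \dot\phi_i=\tfrac32(-\phi_j-\phi_i)+(\beta-\phi_i),\quad \dot\beta=\tfrac12(\zeta-\beta),\quad \dot\zeta=2(-\phi_j-\zeta).$$
As in [20], the eight quantities $\pm\phi_1,\pm\phi_2,\pm\beta,\pm\zeta$ form a consensus system. The two views together supply the arcs $\phi_i\to\beta\to\zeta\to-\phi_k$ for all $i,k$, and their negatives. This graph is strongly connected, so the transition matrix over one period is stochastic and primitive. All eight quantities tend to one value, which equals its own negative and is zero.

Transposition only reverses the order of the views. The vertical error therefore converges exponentially on *every* tour of $\{\{1\},\{2\}\}$, even though the two landmarks are never seen together.

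## 7 Conclusion

This paper determines when the minimality achieved in [1] survives intermittent landmarks. With exact measurements, exponential convergence on all tours is possible precisely when the view is never empty and the co-visibility graph is connected. In that case a minimal observer of linear complexity converges almost globally for all positive gains. In every other case, no finite-dimensional $C^1$ observer without jumps is locally exponentially convergent at a rest state on all tours. An observer of this kind that bridges arbitrary gaps in co-visibility must therefore keep some state evolving, as a Riccati matrix does, even when the robot is still and the estimate is exact.
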